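# A Sharp Exactness Threshold for Maximum Margin Bayesian Networks of Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-regularized maximum margin training of a Bayesian network has a convex relaxation, but its solution need not be a probability distribution. Peharz, Tschiatschek and Pernkopf proved that, for positive counts, the solution is unique and normalized if every child of the class node has a covering parent. We remove this structural assumption. Every graph and data set determine a critical value $\lambda_c\in(0,\infty]$ of the trade-off parameter $\lambda$, computable by linear programming. Below $\lambda_c$, the solution is unique and normalized for all convex, non-increasing, 1-Lipschitz margin losses; above $\lambda_c$, this fails for some such loss. Covering parents force $\lambda_c=\infty$, which recovers the earlier theorem. Beyond the critical value, the relaxation loses at most a factor $\lambda/\lambda_c$, and for two classes this factor is sharp on every graph that the earlier theorem excludes. We also give a closed-form bound $\lambda_0\le\lambda_c$, up to which the original non-convex problem has no spurious local minima. A one-pass rounding achieves the approximation ratio $\max\{1,\lambda/\lambda_0\}$, which is optimal unless P = NP.

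## 1. Introduction

A Bayesian network (BN) classifier can be fitted to the distribution of the data or to the decisions it has to make. The first choice supports general inference, such as marginalizing missing features, while the second often classifies better. Hybrid objectives aim at both advantages (Raina et al., 2003; Bouchard & Triggs, 2004). With complete data, the likelihood term and the usual margin losses are convex in the log-parameters. The difficulty lies in the normalization constraints, which are not convex.

Earlier work resolves this difficulty by restricting the graph. Wettig et al. (2003) showed that arbitrary parameters can be normalized without changing the classifier, provided that each child of the class node has a *covering parent*. Roos et al. (2005) showed that non-global local maxima of the conditional likelihood can occur without such a condition. Guo et al. (2005) relaxed the normalization constraints to inequalities and argued that a condition of this kind characterizes when renormalization is always possible. On other graphs they used the relaxation as a heuristic. Yu et al. (2008) developed efficient solvers for a related convex program.

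The closest work is the *ML-BN-SVM* of Peharz et al. (2013), which minimizes the negative log-likelihood plus $\lambda$ times a hinge loss. Under the covering-parent condition, their Theorems 1 and 2 state that the relaxation has a normalized solution, and that this is the only solution when the counts are positive. The condition already fails for the three-node network $C\to X\leftarrow Y$. We are not aware of an exactness or approximation guarantee for the ML-BN-SVM on such graphs.

In this paper, we treat *all* graphs. The starting point is that normalization does not have to preserve the classifier. Filling in missing probability mass raises the likelihood, and this gain can pay for a loss of margin. We determine exactly up to which $\lambda$ normalization and uniqueness hold for all losses in a natural class. For larger $\lambda$ we prove an approximation guarantee, together with matching lower bounds for the relaxation and for polynomial-time algorithms.

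Several ingredients are borrowed. Our rounding treats covered nodes as Wettig et al. (2003) do. The likelihood calculation for that step and the midpoint argument for uniqueness are due to Peharz et al. (2013). Differences between correct-class and competing-class counts are familiar from extended Baum–Welch training (Gopalakrishnan et al., 1991). Our computation of $\lambda_c$ adapts the use of linear programs to find facial sets of log-linear models (Fienberg & Rinaldo, 2012). Hardness of discriminative parameter learning was shown by Greiner et al. (2005) for conditional likelihood with incomplete data. Our inapproximability bound reduces from a theorem of Dinur et al. (2005).

Section 2 fixes notation. Section 3 states the guarantees for arbitrary structures, and Section 4 draws consequences for optimization. Section 5 gives examples and lower bounds, and Section 6 concludes. Proofs are in the Appendix.

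## 2. Background and Notation

Let $\mathcal G$ be a directed acyclic graph over finite-valued variables $\mathbf X=\{X_0,\dots,X_N\}$, with class variable $C=X_0$ and features $\mathbf Z=\{X_1,\dots,X_N\}$. We write $\mathbf{val}(\cdot)$ for state spaces, $\mathbf{Pa}_i$ for the parents of $X_i$, and $\mathbf{Fa}_i=\mathbf{Pa}_i\cup\{X_i\}$. Every variable has at least two states. The restriction of a state $\mathbf x$ to a set $\mathbf U$ is $\mathbf x(\mathbf U)$. Two partial states are *compatible* if they agree on their common variables.

A parameter vector $\boldsymbol\omega$ has a real *entry* $\omega^i_{j|\mathbf h}$ for each $i$ and each state $[j,\mathbf h]$ of $\mathbf{Fa}_i$. The entries with fixed $i$ form a *table*, and those with fixed $(i,\mathbf h)$ form a *row*. The vector is *sub-normalized* if

$$\sum_j \exp(\omega^i_{j|\mathbf h})\le 1\qquad\text{for all rows }(i,\mathbf h). \tag{1}$$

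It is *normalized* if equality holds throughout, and *strictly sub-normalized* if (1) holds with at least one strict inequality. Let $\phi(\mathbf x)$ be the indicator vector of the entries compatible with $\mathbf x$, so that $\mathbf x$ selects one entry per table. A normalized vector defines a BN through $\log \mathrm P(\mathbf x)=\phi(\mathbf x)^T\boldsymbol\omega$. For any vector $\mathbf q$ indexed like $\boldsymbol\omega$, the row sums are $q^i_{\mathbf h}=\sum_j q^i_{j|\mathbf h}$.

Samples $\mathbf x^m=(c^m,\mathbf z^m)$, $m=1,\dots,M$, and a smoothing parameter $\alpha\ge0$ give the counts

$$\mathbf n=\sum_{m}\phi(\mathbf x^m)+\frac{\alpha}{|\mathbf{val}(\mathbf X)|}\sum_{\mathbf x}\phi(\mathbf x). \tag{2}$$

Our guarantees also allow other count vectors $\mathbf n\ge0$. The negative log-likelihood is $\mathrm{nL}(\boldsymbol\omega)=-\mathbf n^T\boldsymbol\omega$. Its infimum subject to (1) is the maximum likelihood value $\mathrm{nL}^*\ge0$.

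A parent $X_k$ of $X_i$ is a *covering parent* if $\mathbf{Pa}_i\subseteq\mathbf{Fa}_k$. A child of $C$ is *covered* if it has a covering parent, and *uncovered* otherwise. Graphs without uncovered nodes are the *C1-structures* of Peharz et al. (2013).

We call a vector $\mathbf q$ *consistent* if, for each class child $X_i$ with a covering parent $X_k$, every row sum $q^i_{\mathbf h}$ equals the sum of the entries of table $k$ compatible with $\mathbf h$. This linear condition holds for every $\phi(\mathbf x)$, and hence for (2). It is implied by the consistency condition of Peharz et al. (2013).

For $c\ne c^m$, put $\mathbf d_{m,c}=\phi(c^m,\mathbf z^m)-\phi(c,\mathbf z^m)$. The margins of sample $m$ form the vector $\mathbf s_m(\boldsymbol\omega)=(\mathbf d_{m,c}^T\boldsymbol\omega)_{c\ne c^m}$. A non-negative, real-valued loss $\ell$ is *admissible* if it is convex, non-increasing in each margin, and 1-Lipschitz in the maximum norm. The main example is the hinge loss

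$$\ell(\mathbf s)=\max\{0,\ \max_c(\gamma-s_c)\}. \tag{3}$$

The smoothed hinge of Peharz et al. (2013, Section 4) and the conditional log-loss $\log(1+\sum_c e^{-s_c})$ are admissible as well. Given admissible losses $\ell_1,\dots,\ell_M$ and $\lambda\in[0,\infty)$, let

$$S(\boldsymbol\omega)=\sum_m\ell_m(\mathbf s_m(\boldsymbol\omega)),\qquad F_\lambda(\boldsymbol\omega)=\mathrm{nL}(\boldsymbol\omega)+\lambda S(\boldsymbol\omega).$$

The training problem and its convex relaxation are

$$\mathrm{OPT}_\lambda=\inf\{F_\lambda(\boldsymbol\omega):\boldsymbol\omega\text{ normalized}\}, \tag{4}$$

$$\mathrm{REL}_\lambda=\inf\{F_\lambda(\boldsymbol\omega):\boldsymbol\omega\text{ sub-normalized}\}. \tag{5}$$

With loss (3), problem (5) is the ML-BN-SVM with its slack variables eliminated. We write infima because zero counts can prevent attainment, even for $\lambda=0$.

## 3. A Critical Trade-off for Arbitrary Structures

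We begin with a threshold that can be read off the counts. For a class child $X_i$, let $\mathbf U_i=\mathbf{Pa}_i\setminus\{C\}$ and write its parent states as $\mathbf h=[c,\mathbf u]$. Raising the entry $\omega^i_{j|\mathbf h}$ reduces a margin of exactly

$$\bar n^i_{j|\mathbf h}=\#\{m:\ x^m_i=j,\ \mathbf x^m(\mathbf U_i)=\mathbf u,\ c^m\ne c\}$$

samples. Define

$$\lambda_0=\min_{X_i\text{ uncovered}}\ \min_{\mathbf h}\ \max_j\ \frac{n^i_{j|\mathbf h}}{\bar n^i_{j|\mathbf h}}. \tag{6}$$

A fraction with denominator zero is read as $\infty$, and so is an empty minimum. Thus $\lambda_0=\infty$ for every C1-structure.

In each row of an uncovered node, we fix a state attaining the maximum in (6) and call it the *anchor*. Algorithm 1 (see the Appendix) moves the missing mass of covered nodes to their covering parents, and gives the missing mass of uncovered nodes to the anchors.

**Lemma 1.** *Let $\mathcal G$ be arbitrary, $\mathbf n$ non-negative and consistent, and $\tilde{\boldsymbol\omega}$ sub-normalized. Algorithm 1 returns a normalized $\boldsymbol\omega$ with $F_\lambda(\boldsymbol\omega)\le F_\lambda(\tilde{\boldsymbol\omega})$ for all admissible losses and all $\lambda\le\lambda_0$. In particular, $\mathrm{nL}(\boldsymbol\omega)\le\mathrm{nL}(\tilde{\boldsymbol\omega})$.*

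**Theorem 1.** *In the setting of Lemma 1, the following hold for all admissible losses.*

*(a) If $\lambda\le\lambda_0$, then $\mathrm{OPT}_\lambda=\mathrm{REL}_\lambda$, and Algorithm 1 maps every solution of (5) to a solution of (4).*

*(b) If $\lambda>\lambda_0>0$, then*

$$F_\lambda(\boldsymbol\omega)-\mathrm{nL}^*\le\frac{\lambda}{\lambda_0}\big(F_\lambda(\tilde{\boldsymbol\omega})-\mathrm{nL}^*\big).$$

Part (b) bounds the excess over the unavoidable cost $\mathrm{nL}^*$. Since $\mathrm{nL}^*\ge0$, it implies the same ratio for the objective itself.

Formula (6) inspects each row separately. The exact threshold also depends on how the data couple different tables. For multipliers $\boldsymbol\mu=(\mu_{m,c})_{m,\,c\ne c^m}\ge0$, define the *tilted counts* and a norm by

$$\mathbf q(\boldsymbol\mu)=\mathbf n+\sum_{m}\sum_{c\ne c^m}\mu_{m,c}\,\mathbf d_{m,c},\qquad \|\boldsymbol\mu\|=\max_m\sum_{c\ne c^m}\mu_{m,c}.$$

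Call $\mathbf q$ *degenerate* if each of its rows is either entirely positive or entirely zero, and at least one row is zero. The *critical value* is

$$\lambda_c=\inf\{\|\boldsymbol\mu\|:\ \boldsymbol\mu\ge0,\ \mathbf q(\boldsymbol\mu)\text{ is degenerate}\}, \tag{7}$$

with $\inf\emptyset=\infty$. It depends on the graph, the data and the counts, but not on the loss. Our main result is the following.

**Theorem 2.** *Let the graph and the data be arbitrary, and let $\mathbf n$ be element-wise positive. Then $\lambda_c>0$, and the following hold.*

*(a) If $\lambda<\lambda_c$, then for all admissible losses, (5) has a unique solution, and it is normalized.*

*(b) If $\lambda=\lambda_c$, then for all admissible losses, (5) has a normalized solution.*

*(c) If $\lambda>\lambda_c$, then there are admissible losses for which (5) has a strictly sub-normalized solution. They can be taken of the form $\ell_m(\mathbf s)=\max\{0,\max_c(\gamma_{m,c}-s_c)\}$ with real $\gamma_{m,c}$.*

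*(d) If $\lambda>\lambda_c$, then for all admissible losses, a normalized solution $\boldsymbol\omega$ for the parameter $\lambda_c$ satisfies*

$$F_\lambda(\boldsymbol\omega)-\mathrm{nL}^*\le\frac{\lambda}{\lambda_c}\big(\mathrm{REL}_\lambda-\mathrm{nL}^*\big).$$

*In particular, $\mathrm{OPT}_\lambda\le\max\{1,\lambda/\lambda_c\}\,\mathrm{REL}_\lambda$ for every $\lambda$.*

Theorem 2 does not require consistent counts. When the counts are consistent, the two thresholds are ordered.

**Proposition 1.** *If $\mathbf n$ is positive and consistent, then $\lambda_c\ge\lambda_0$.*

For C1-structures with such counts, both thresholds are infinite. Theorems 1(a) and 2(a) therefore contain the normalization and uniqueness results of Peharz et al. (2013).

On other graphs, the guaranteed range of $\lambda$ does not vanish as the sample grows. For counts (2) from i.i.d. samples of a positive distribution $\mathrm P^*$, the strong law of large numbers gives

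$$\lambda_0\ \longrightarrow\ \min_{X_i\text{ uncovered}}\ \min_{c,\mathbf u}\ \max_j\ \frac{\mathrm P^*(c\mid X_i=j,\mathbf U_i=\mathbf u)}{1-\mathrm P^*(c\mid X_i=j,\mathbf U_i=\mathbf u)}>0$$

almost surely. The limit is large when, in every context $\mathbf u$, each class is strongly indicated by some state of the uncovered feature. The distribution $\mathrm P^*$ need not factorize over $\mathcal G$.

## 4. Optimization

The set in (7) is not convex in general, since there are exponentially many possible patterns of zero rows. Nevertheless, the critical value can be found before training.

**Proposition 2.** *For positive rational counts, $\lambda_c$ can be computed exactly with $O(J^3)$ linear programs of polynomial size, where $J$ is the length of $\boldsymbol\omega$.*

For $\lambda<\lambda_c$, solving the convex problem (5) solves the training problem (4). For any $\lambda$, one can instead solve (5) to additive accuracy $\varepsilon$ and apply Algorithm 1. If the counts are consistent and $\lambda_0>0$, Theorem 1 shows that the resulting BN has objective at most $\max\{1,\lambda/\lambda_0\}(\mathrm{OPT}_\lambda+\varepsilon)$.

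Another common approach is local optimization of (4) through a softmax parameterization (Pernkopf et al., 2012). Call a normalized $\boldsymbol\omega$ *stationary* if some subgradient of $F_\lambda$ at $\boldsymbol\omega$ is orthogonal to the manifold of normalized vectors. For differentiable losses, these are the points at which the gradient in the softmax parameters vanishes.

**Proposition 3.** *Let $\mathcal G$ be arbitrary, $\mathbf n$ non-negative and consistent, the losses admissible, and $\lambda\le\lambda_0$. Every local minimum of (4) is stationary, and every stationary point is a global minimum.*

## 5. Examples and Lower Bounds

This section uses the original ML-BN-SVM, with counts (2), a fixed $\alpha>0$, and the hinge loss (3) with a common margin $\gamma>0$.

### 5.1. Small Networks

Consider $C\to X\leftarrow Y$ with binary variables. The node $X$ is uncovered.

*Noisy parity.* Take $L$ copies of each state with $c=x\oplus y$, and $l\le L$ copies of each other state. Then $\lambda_0=(L+\alpha/8)/l$. With 1% label noise, the solution is unique and normalized for all $\lambda\le99$ and all $\gamma$. Without noise, this holds for every $\lambda$.

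*A transition at the critical value.* Take instead $L$ copies of each state with $c=y$, and no other samples. Then $\lambda_0=\alpha/(8L)$. Setting all multipliers to $\lambda_0$ makes the two rows of $X$ with $c\ne y$ vanish, while every other row is positive and constant. Hence $\lambda_c=\lambda_0$.

Let $\boldsymbol\omega^\circ$ be the uniform BN with these two rows lowered by $\gamma$. All its margins equal $\gamma$, so inequality (11) in the Appendix gives

$$F_\lambda(\boldsymbol\omega)\ge F_\lambda(\boldsymbol\omega^\circ)+(\lambda-\lambda_c)S(\boldsymbol\omega)$$

for every sub-normalized $\boldsymbol\omega$. A normalized vector with $S=0$ would have $\mathrm P(C=y\mid Y=y)>1/2$ for both values of $y$, contradicting the independence of $C$ and $Y$. Thus, for every $\gamma>0$, problem (5) has a normalized solution if and only if $\lambda\le\lambda_c$.

*The thresholds can differ.* Add to the previous example a binary feature $W$ whose only parent is $C$, with $w=c$ in every sample. This leaves $\lambda_0$ unchanged. For $y\ne c$, the tilted sum of the row $(X,[c,y])$ equals the tilted entry for $W=y$ given $C=c$. The entry for $W=c$ given $C=c$ is always positive. So if that row of $X$ vanishes, the tilted counts are not degenerate. The rows of $X$ with $y=c$ are always positive. By Lemma 2 in the Appendix, $\lambda_c=\infty$.

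### 5.2. The Relaxation Gap

The factor in Theorem 2(d) cannot be reduced on any graph outside the class C1.

**Theorem 3.** *Let $\mathcal G$ have an uncovered node, let $C$ be binary, and fix the state spaces of the features and $\alpha>0$. For all $1<\rho'<\rho$, there are a data set and parameters $\lambda,\gamma>0$ such that*

$$\lambda\le\rho\lambda_c\qquad\text{and}\qquad \mathrm{OPT}_\lambda>\rho'\,\mathrm{REL}_\lambda .$$

### 5.3. The Optimal Approximation Ratio

The ratio in Theorem 1(b) cannot be improved by any efficient method, unless P = NP.

**Theorem 4.** *Fix rational numbers $\alpha>0$ and $1<\rho'<\rho$. On instances with $\lambda\le\rho\lambda_0$, it is NP-hard to approximate $\mathrm{OPT}_\lambda$ within a factor $\rho'$. This holds even for binary variables and polytrees with at most two parents per node.*

Since $\lambda_0\le\lambda_c$, the same holds on instances with $\lambda\le\rho\lambda_c$. Training therefore reduces to a convex problem below $\lambda_c$, and is NP-hard if $\lambda$ may exceed $\lambda_c$ by any fixed factor greater than one.

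## 6. Conclusion

For every network structure and positive counts, the ML-BN-SVM has a unique, normalized solution below a computable critical value. The covering-parent condition is one way of making this value infinite. Above the critical value, the cost of normalization grows at most linearly in $\lambda$, and this rate is optimal.

The lower bounds are worst-case statements. Theorem 2(c) ranges over losses, so a particular hinge loss may remain exact beyond $\lambda_c$. The constructions for Theorems 3 and 4 use a large margin $\gamma$ and a small $\lambda$. We have not measured the thresholds on benchmark data, and the best approximation ratio for bounded $\gamma$ remains open.

## Appendix

**Algorithm 1** (cases 1 and 2 follow Wettig et al., 2003)

*Input:* a sub-normalized vector $\tilde{\boldsymbol\omega}$. *Output:* a normalized vector $\boldsymbol\omega$.

Set $\boldsymbol\omega\leftarrow\tilde{\boldsymbol\omega}$. Visit the nodes, children before parents. For each row $(i,\mathbf h)$ of the current node, compute $\beta=\log\sum_j\exp(\omega^i_{j|\mathbf h})$ and do the following.

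1. If $X_i$ is not a class child, subtract $\beta$ from every entry of the row.
2. If $X_i$ is a class child with covering parent $X_k$, subtract $\beta$ from every entry of the row, and add $\beta$ to every entry of table $k$ compatible with $\mathbf h$.
3. If $X_i$ is uncovered and $j^*$ is the anchor, set $\omega^i_{j^*|\mathbf h}\leftarrow\log\big(1-\sum_{j\ne j^*}\exp(\omega^i_{j|\mathbf h})\big)$.

*Proof of* **Lemma 1**. Suppose the current vector is sub-normalized, so that $\beta\le0$. Each case normalizes the current row. The only other change is a decrease of entries in a table that is visited later. Hence sub-normalization is preserved and the output is normalized. We show that no step increases $F_\lambda$.

In case 1, $C\notin\mathbf{Pa}_i$, so the row selected by $(c,\mathbf z)$ does not depend on $c$. All margins are unchanged, and $\mathrm{nL}$ changes by $\beta n^i_{\mathbf h}\le0$.

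In case 2, a state $\mathbf x$ selects a modified entry of table $i$ exactly when it selects a modified entry of table $k$. So $\phi(\mathbf x)^T\boldsymbol\omega$ is unchanged for all $\mathbf x$, and the margins are unchanged. By consistency, the two changes to $\mathrm{nL}$ cancel.

In case 3, the anchor entry rises by some $t\ge0$, and $\mathrm{nL}$ falls by $t\,n^i_{j^*|\mathbf h}$. For $\bar n^i_{j^*|\mathbf h}$ samples one margin falls by $t$, and no other margin falls. By admissibility, $F_\lambda$ increases by at most $t(\lambda\bar n^i_{j^*|\mathbf h}-n^i_{j^*|\mathbf h})$. This is non-positive for $\lambda\le\lambda_0$. □

*Proof of* **Theorem 1**. Part (a) follows from Lemma 1 and $\mathrm{REL}_\lambda\le\mathrm{OPT}_\lambda$. On sub-normalized vectors we have $\mathrm{nL}-\mathrm{nL}^*\ge0$ and $S\ge0$. For $0<\lambda'\le\lambda$, this gives

$$F_{\lambda'}-\mathrm{nL}^*\ \le\ F_\lambda-\mathrm{nL}^*\ \le\ \frac{\lambda}{\lambda'}\,(F_{\lambda'}-\mathrm{nL}^*). \tag{8}$$

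For (b), take $\lambda'=\lambda_0$. Apply the right inequality to $\boldsymbol\omega$, then Lemma 1, and then the left inequality to $\tilde{\boldsymbol\omega}$. □

The remaining proofs use two elementary facts. First, let $\mathbf g$ be a subgradient of an admissible loss at $\mathbf s$. Monotonicity gives $\mathbf g\le0$, and $\ell(\mathbf s-\mathbf 1)\le\ell(\mathbf s)+1$ gives $-\sum_c g_c\le1$. By the sum and chain rules for finite convex functions (Rockafellar, 1970, Theorems 23.8 and 23.9),

$$\text{every subgradient of }F_\lambda\text{ equals }-\mathbf q(\boldsymbol\mu)\text{ for some }\boldsymbol\mu\ge0\text{ with }\|\boldsymbol\mu\|\le\lambda. \tag{9}$$

Second, suppose $q^i_{j|\mathbf h}=\tau^i_{\mathbf h}\exp(\omega^i_{j|\mathbf h})$, where $\tau^i_{\mathbf h}\ge0$ and all rows of $\boldsymbol\omega$ with $\tau^i_{\mathbf h}>0$ are normalized. Then

$$\mathbf q^T\boldsymbol\omega'\le\mathbf q^T\boldsymbol\omega\qquad\text{for every sub-normalized }\boldsymbol\omega'. \tag{10}$$

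Indeed, $t\le e^t-1$ gives $\sum_j e^{\omega_j}(\omega'_j-\omega_j)\le\sum_j e^{\omega'_j}-1\le0$ in each normalized row.

*Proof of* **Theorem 2**. As $\|\boldsymbol\mu\|\to0$, the tilted counts tend to $\mathbf n>0$, so $\lambda_c>0$. Feasible vectors satisfy $\boldsymbol\omega\le0$ and $-\mathbf n^T\boldsymbol\omega\le F_\lambda(\boldsymbol\omega)$. Hence the sublevel sets of (5) are compact, and a solution exists.

(a) Let $\boldsymbol\omega$ be a solution. The constraints (1) are convex and strictly feasible, so the Karush–Kuhn–Tucker conditions hold (Rockafellar, 1970, Theorems 28.2 and 28.3). By (9), there are $\boldsymbol\mu\ge0$ with $\|\boldsymbol\mu\|\le\lambda$ and numbers $\tau^i_{\mathbf h}\ge0$ such that

$$q^i_{j|\mathbf h}(\boldsymbol\mu)=\tau^i_{\mathbf h}\exp(\omega^i_{j|\mathbf h}),$$

where $\tau^i_{\mathbf h}=0$ for every row that is not normalized. Each row of $\mathbf q(\boldsymbol\mu)$ is therefore positive or zero. If $\boldsymbol\omega$ were not normalized, $\mathbf q(\boldsymbol\mu)$ would be degenerate, contradicting $\lambda<\lambda_c$. So all solutions are normalized.

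The midpoint of two distinct solutions would also be a solution. By strict convexity of $\exp$, it would be strictly sub-normalized. This proves uniqueness.

(b) Let $\lambda_t\uparrow\lambda_c<\infty$ with $\lambda_t<\lambda_c$, and let $\boldsymbol\omega_t$ be the normalized solutions from (a). For any feasible $\boldsymbol\omega'$,

$$\mathrm{nL}(\boldsymbol\omega_t)\le F_{\lambda_t}(\boldsymbol\omega_t)\le F_{\lambda_t}(\boldsymbol\omega')\le F_{\lambda_c}(\boldsymbol\omega').$$

The sequence is thus bounded. Any limit point $\boldsymbol\omega$ is normalized and satisfies $F_{\lambda_c}(\boldsymbol\omega)\le F_{\lambda_c}(\boldsymbol\omega')$ for all feasible $\boldsymbol\omega'$.

(c) Choose $\boldsymbol\mu\ge0$ with $\|\boldsymbol\mu\|\le\lambda$ such that $\mathbf q=\mathbf q(\boldsymbol\mu)$ is degenerate. Let $\boldsymbol\omega^\circ$ have the entries $\log(q^i_{j|\mathbf h}/q^i_{\mathbf h})$ in the positive rows, and any strictly sub-normalized values in the zero rows. Put $\gamma_{m,c}=\mathbf d_{m,c}^T\boldsymbol\omega^\circ$, so that $S(\boldsymbol\omega^\circ)=0$. For every $\boldsymbol\omega$,

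$$\|\boldsymbol\mu\|\,S(\boldsymbol\omega)\ge\sum_{m,c}\mu_{m,c}\big(\gamma_{m,c}-\mathbf d_{m,c}^T\boldsymbol\omega\big)=(\mathbf q-\mathbf n)^T(\boldsymbol\omega^\circ-\boldsymbol\omega).$$

If $\boldsymbol\omega$ is sub-normalized, (10) then yields

$$\begin{aligned}F_\lambda(\boldsymbol\omega)&\ge-\mathbf n^T\boldsymbol\omega^\circ+\mathbf q^T(\boldsymbol\omega^\circ-\boldsymbol\omega)+(\lambda-\|\boldsymbol\mu\|)S(\boldsymbol\omega)\\&\ge F_\lambda(\boldsymbol\omega^\circ)+(\lambda-\|\boldsymbol\mu\|)S(\boldsymbol\omega).\end{aligned} \tag{11}$$

So the strictly sub-normalized vector $\boldsymbol\omega^\circ$ solves (5).

(d) Let $\boldsymbol\omega$ be as in (b), and let $\tilde{\boldsymbol\omega}$ solve (5) for the parameter $\lambda$. Then $F_{\lambda_c}(\boldsymbol\omega)\le F_{\lambda_c}(\tilde{\boldsymbol\omega})$. Combine this with (8) for $\lambda'=\lambda_c$, as in the proof of Theorem 1(b). □

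**Lemma 2.** *Let $\mathbf n$ be consistent, $\boldsymbol\mu\ge0$ and $\mathbf q=\mathbf q(\boldsymbol\mu)$.*

*(i) The vector $\mathbf q$ is consistent, and $q^i_{\mathbf h}=n^i_{\mathbf h}$ whenever $X_i$ is not a class child.*

*(ii) For every class child, $q^i_{j|\mathbf h}\ge n^i_{j|\mathbf h}-\|\boldsymbol\mu\|\,\bar n^i_{j|\mathbf h}$.*

*(iii) If $\mathbf n$ is positive and $\mathbf q$ is degenerate, then some uncovered node has a zero row.*

*Proof.* Each $\mathbf d_{m,c}$ is consistent, and has zero row sums in every table with $C\notin\mathbf{Pa}_i$. This gives (i).

The entry $(i,j,[c,\mathbf u])$ of $\mathbf d_{m,c'}$ is negative only if $c'=c$ and sample $m$ is counted in $\bar n^i_{j|[c,\mathbf u]}$. It then equals $-1$, which gives (ii).

For (iii), order the nodes with parents before children, and take the first node with a zero row. By (i), it is a class child. If it had a covering parent, consistency and $\mathbf q\ge0$ would force a zero entry in that parent's table. By degeneracy, the parent would have a zero row, contradicting the choice of the node. □

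*Proof of* **Proposition 1**. Let $\mathbf q(\boldsymbol\mu)$ be degenerate. By Lemma 2(iii), some uncovered node has a zero row. At its anchor, Lemma 2(ii) gives $0<n^i_{j^*|\mathbf h}\le\|\boldsymbol\mu\|\,\bar n^i_{j^*|\mathbf h}$. Hence $\|\boldsymbol\mu\|\ge\lambda_0$. □

*Proof of* **Proposition 2**. For a set $\mathcal R$ of rows, define the polyhedron

$$P(\mathcal R)=\{\boldsymbol\mu\ge0:\ \mathbf q(\boldsymbol\mu)\ge0,\ \mathbf q(\boldsymbol\mu)\text{ vanishes on all rows in }\mathcal R\}.$$

For each row $r$, start with $\mathcal R=\{r\}$ and repeat the following.

1. If $P(\mathcal R)$ is empty, stop with $\kappa_r=\infty$.
2. If some tilted entry outside $\mathcal R$ vanishes on all of $P(\mathcal R)$, add its row to $\mathcal R$.
3. Otherwise, stop with $\kappa_r=\min\{\|\boldsymbol\mu\|:\boldsymbol\mu\in P(\mathcal R)\}$.

There are at most $J$ starting rows, at most $J$ rounds for each, and $O(J)$ linear programs per round. We claim that $\lambda_c=\min_r\kappa_r$.

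Suppose $\mathbf q(\boldsymbol\mu)$ is degenerate with zero row $r$. Then $\boldsymbol\mu$ remains in $P(\mathcal R)$ throughout the run for $r$, because each zero entry of $\mathbf q(\boldsymbol\mu)$ lies in a zero row. Hence $\kappa_r\le\|\boldsymbol\mu\|$.

Conversely, let $\kappa_r<\infty$ be attained at $\boldsymbol\mu^0$. At termination, each entry outside $\mathcal R$ is positive at some point of $P(\mathcal R)$. The average $\boldsymbol\mu^1$ of these points makes all such entries positive. Then $\mathbf q((1-t)\boldsymbol\mu^0+t\boldsymbol\mu^1)$ is degenerate for $0<t\le1$. Letting $t\to0$ gives $\lambda_c\le\kappa_r$. □

*Proof of* **Proposition 3**. Let $\boldsymbol\omega$ be a local minimum, and let $\mathcal T$ be the tangent space of the manifold of normalized vectors at $\boldsymbol\omega$. For each $\mathbf v\in\mathcal T$ there is a curve of normalized vectors $\boldsymbol\omega+t\mathbf v+O(t^2)$. Since $F_\lambda$ is Lipschitz, its directional derivative along $\mathbf v$ is non-negative. By convexity, $\boldsymbol\omega$ minimizes $F_\lambda$ on $\boldsymbol\omega+\mathcal T$, so some subgradient is orthogonal to $\mathcal T$.

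Now let $\boldsymbol\omega$ be stationary. By (9), there are $\boldsymbol\mu\ge0$ with $\|\boldsymbol\mu\|\le\lambda$ and real numbers $\tau^i_{\mathbf h}$ such that $\mathbf q=\mathbf q(\boldsymbol\mu)$ satisfies $q^i_{j|\mathbf h}=\tau^i_{\mathbf h}\exp(\omega^i_{j|\mathbf h})$, and $-\mathbf q$ is a subgradient. Summing over $j$ gives $\tau^i_{\mathbf h}=q^i_{\mathbf h}$.

We show that $\tau^i_{\mathbf h}\ge0$ by induction, parents before children. If $X_i$ is not a class child, this follows from Lemma 2(i). If $X_i$ is covered, $q^i_{\mathbf h}$ is a sum of entries of an earlier table. If $X_i$ is uncovered, the anchor entry is non-negative by Lemma 2(ii) and $\lambda\le\lambda_0$.

By (10), every sub-normalized $\boldsymbol\omega'$ now satisfies

$$F_\lambda(\boldsymbol\omega')\ge F_\lambda(\boldsymbol\omega)-\mathbf q^T(\boldsymbol\omega'-\boldsymbol\omega)\ge F_\lambda(\boldsymbol\omega).\qquad\square$$

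*Proof of* **Theorem 3**. Choose an uncovered node $X_i$ whose parent set is inclusion-maximal among the uncovered nodes. Put $\mathbf U=\mathbf{Pa}_i\setminus\{C\}$. This set is non-empty, since otherwise $C$ would be a covering parent. Partition the features into

$$\mathbf U,\qquad \mathbf D=\{X_k:\mathbf{Pa}_k\supseteq\mathbf{Pa}_i\},\qquad \mathbf W=\mathbf Z\setminus(\mathbf U\cup\mathbf D).$$

We have

$$X_k\notin\mathbf D\ \text{ and }\ C\in\mathbf{Fa}_k\quad\Longrightarrow\quad\mathbf U\not\subseteq\mathbf{Fa}_k. \tag{12}$$

Otherwise $\mathbf{Pa}_i\subseteq\mathbf{Fa}_k$ and $\mathbf{Pa}_i\not\subseteq\mathbf{Pa}_k$, which makes $X_k$ a covering parent of $X_i$.

*The data.* Fix $\mathbf u\in\mathbf{val}(\mathbf U)$, and call one state of each feature $0$. Let $R=|\mathbf{val}(\mathbf X)|$ and $w=|\mathbf{val}(\mathbf W)|$, with $w=1$ if $\mathbf W$ is empty. Choose an integer $a>N\alpha$ with

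$$\rho\,\frac{a-N\alpha}{a+\alpha+1}>\rho',$$

and set $b=\lceil\rho aR\rceil$. The data consist of

- $L$ copies of $(0,\mathbf z)$ for every $\mathbf z$ with $\mathbf z(\mathbf U)=\mathbf u$;
- $a$ copies of $(1,\mathbf z)$ for every $\mathbf z$ with $\mathbf z(\mathbf U)=\mathbf u$ and $\mathbf z(\mathbf D)=\mathbf 0$;
- $b$ copies of $(1,\mathbf z)$ for every $\mathbf z$ with $\mathbf z(\mathbf U)\ne\mathbf u$.

Let $M_0$ and $M_1$ be the class sizes. Then $M_0\le LR$, and $M_1$ does not depend on $L$. Put $\lambda'=(a-N\alpha)/L$ and $\lambda=\rho\lambda'$, with $L$ so large that $\lambda M_1\le\min\{1/2,\alpha/R\}$.

*The critical value is at least $\lambda'$.* Suppose $\mathbf q=\mathbf q(\boldsymbol\mu)$ is degenerate and $\|\boldsymbol\mu\|<\lambda'$. As $C$ is binary, each sample has a single multiplier $\mu_m$. By Lemma 2(iii), an uncovered node $X_k$ has a zero row $\mathbf h$. Lemma 2(ii) excludes two cases:

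- If $\mathbf h(C)=0$, then $q^k_{\mathbf h}\ge\alpha/R-\lambda'M_1>0$.
- If $\mathbf h$ is compatible with some $(1,\mathbf z)$ with $\mathbf z(\mathbf U)\ne\mathbf u$, then $q^k_{\mathbf h}\ge b-\lambda'M_0>0$.

Every variable has at least two states, so the remaining case has $\mathbf{Pa}_k\supseteq\mathbf{Pa}_i$ and $\mathbf h(\mathbf{Pa}_i)=[1,\mathbf u]$. By maximality, $\mathbf{Pa}_k=\mathbf{Pa}_i$.

All tables of $\mathbf q$ are marginals of the signed measure

$$\pi=\frac\alpha R\sum_{\mathbf x}\delta_{\mathbf x}+\sum_m\delta_{\mathbf x^m}+\sum_m\mu_m\big(\delta_{\mathbf x^m}-\delta_{(1-c^m,\mathbf z^m)}\big),$$

where $\delta_{\mathbf x}$ is a unit point mass. The zero row means that $\pi(C=1,\mathbf U=\mathbf u)=0$. Consequently, the multipliers of the class-0 samples sum to at least $wa$.

For $X_l\in\mathbf D$, the entries of table $l$ compatible with $[1,\mathbf u]$ are non-negative and sum to zero. Thus $\pi(C=1,\mathbf U=\mathbf u,X_l\ne0)=0$. No training sample lies in this event, so the class-0 samples with $x_l\ne0$ have total multiplier at most $\alpha$.

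The $wL$ class-0 samples with $\mathbf z(\mathbf D)=\mathbf 0$ therefore have total multiplier at least $wa-N\alpha\ge wL\lambda'$. This contradicts $\|\boldsymbol\mu\|<\lambda'$. Hence $\lambda\le\rho\lambda_c$.

*The relaxed value.* Start from the uniform BN and lower the row $(i,[1,\mathbf u])$ by $\gamma$. This row has total count at most $wa+\alpha$. Class-0 samples now have loss zero, and class-1 samples have loss at most $2\gamma$. Since $2\lambda M_1\le1$,

$$\mathrm{REL}_\lambda\le(M+\alpha)\log R+\gamma(wa+\alpha+1). \tag{13}$$

*The normalized value.* Let $\boldsymbol\omega$ be normalized. For each state of $\mathbf W$, construct $\mathbf z$ as follows. Set $C=1$ and $\mathbf U=\mathbf u$. Then give the nodes of $\mathbf D$, in topological order, a most probable state given their parents. The entries that $(1,\mathbf z)$ selects in the tables of $\mathbf D$ sum to at least $-\log R$.

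By (12), every other table involving $C$ omits a variable of $\mathbf U$. Changing this variable shows that the selected entry has count at least $b$. These entries therefore sum to at least $-\mathrm{nL}(\boldsymbol\omega)/b$.

Tables not involving $C$ cancel in the margin, and all entries selected by $(0,\mathbf z)$ are non-positive. So $(0,\mathbf z)$ has margin at most $\log R+\mathrm{nL}(\boldsymbol\omega)/b$. This applies to $wL$ samples. Since $\lambda wL\le b$,

$$F_\lambda(\boldsymbol\omega)\ge\mathrm{nL}(\boldsymbol\omega)+\lambda wL\Big(\gamma-\log R-\frac{\mathrm{nL}(\boldsymbol\omega)}b\Big)\ge\rho w(a-N\alpha)(\gamma-\log R). \tag{14}$$

The data, $\lambda$ and $\lambda_c$ do not depend on $\gamma$. As $\gamma\to\infty$, the ratio of the bounds (14) and (13) tends to $\rho w(a-N\alpha)/(wa+\alpha+1)$, which exceeds $\rho'$. □

*Proof of* **Theorem 4**. We use the following result of Dinur et al. (2005); see Theorem 4.1 and Lemmas 4.2 and 4.3 of the arXiv version, with the edge size chosen large enough.

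> For every $\delta\in(0,1/2)$, given a hypergraph $(V,E)$ with non-negative rational vertex weights $w_v$ summing to one, it is NP-hard to distinguish the case in which some vertex cover has weight at most $\delta$ from the case in which every vertex cover has weight at least $1-\delta$.

A vertex cover is a set of vertices that meets every edge. Fix a rational $\delta$ so small that

$$\rho(1-\delta)^2>\rho'(1+2\delta+\rho\delta). \tag{15}$$

*The instance.* Let $p=|V|\ge2$. The network has binary nodes and the edges $C\to X_v\leftarrow Y_v$ for $v\in V$. It is a polytree, and its uncovered nodes are the $X_v$. Write $\omega^v_{j|c,y}$ for the entries of the table of $X_v$. Define

$$K=\lceil p(2+\alpha+\rho)/\delta\rceil,\qquad a_v=\lfloor Kw_v\rfloor+1,\qquad A=\sum_v a_v,$$

$$b=\lceil\rho\rceil A(|E|+1),\qquad L=\lceil2\rho(A+b)\rceil,\qquad \lambda=\rho/L.$$

Note that $K\le A\le K+p$. We use three kinds of feature vectors. In $\mathbf z^0$, all features are zero. In $\mathbf z^v$, only $Y_v$ equals one. In $\mathbf z^e$, exactly the features $X_v$ and $Y_v$ with $v\in e$ equal one. The data are as follows.

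| Feature vector | Copies with class 0 | Copies with class 1 |
|---|---|---|
| $\mathbf z^0$ | $0$ | $b$ |
| $\mathbf z^v$, $v\in V$ | $La_v$ | $a_v$ |
| $\mathbf z^e$, $e\in E$ | $LA$ | $0$ |

The class sizes are $M_0=LA(|E|+1)\le Lb$ and $M_1=A+b\le L$. Finally, set

$$B=(M+\alpha)(2p+1)+\lambda pM_0,\qquad \gamma=\lceil B/\delta\rceil .$$

All these numbers are polynomially bounded, so the samples can be listed explicitly.

*The threshold.* Consider the state $j=0$ in each row $[c,y]$ of $X_v$.

- In row $[1,1]$, we have $n\ge a_v$ and $\bar n=La_v$.
- In row $[1,0]$, we have $n\ge b$ and $\bar n\le M_0\le Lb$.
- In both rows with $c=0$, we have $n\ge L\ge M_1\ge\bar n$.

Thus $\lambda_0\ge1/L$, and $\lambda\le\rho\lambda_0$.

*A light cover gives a small value.* Let $T$ be a cover of weight at most $\delta$. Take all rows uniform, except the rows $[1,1]$ of the nodes $X_v$. In such a row, assign probability $e^{-\gamma}/2$ to state 1 if $v\in T$, and to state 0 if $v\notin T$. Compared with a uniform row, one entry falls by $\gamma$ and the other rises by less than one.

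The lowered entries have total count at most $A+p\alpha$, so

$$\mathrm{nL}\le(M+\alpha)(2p+1)+\gamma(A+p\alpha).$$

A sample $(0,\mathbf z^v)$ has loss zero if $v\notin T$, and at most $\gamma+1$ if $v\in T$. A sample $(0,\mathbf z^e)$ has loss at most $p$, because $e$ meets $T$. Each class-1 sample has loss at most $2\gamma$, and $2\lambda M_1\le1$. Using $\sum_{v\in T}a_v\le\delta K+p$, we obtain

$$\mathrm{OPT}_\lambda\le B+\gamma\big(A+p\alpha+\rho(\delta K+p)+1\big)\le(1+2\delta+\rho\delta)\,\gamma K. \tag{16}$$

*Heavy covers force a large value.* Suppose every cover has weight at least $1-\delta$, and let $\boldsymbol\omega$ be normalized. With $\omega^C_1$ denoting the log-prior of class 1, put

$$\sigma=-\omega^C_1-\sum_v\omega^v_{0|1,0}\ge0,\qquad T=\{v:\ \omega^v_{0|1,1}\ge-\log2\}.$$

The copies of $(1,\mathbf z^0)$ give $\mathrm{nL}(\boldsymbol\omega)\ge b\sigma$. For $v\notin T$, normalization gives $\omega^v_{1|1,1}\ge-\log 2$.

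The tables of the $Y_v$ cancel in the margins, and all entries are non-positive. Hence the margin is at most $\sigma+p$ for every sample $(0,\mathbf z^v)$ with $v\in T$, and for every sample $(0,\mathbf z^e)$ with $e\cap T=\emptyset$. If $T$ is a cover, there are at least $(1-\delta)LK$ samples of the first kind. Otherwise, there are at least $LA\ge LK$ samples of the second kind. In both cases, $b\ge\rho K$ and $p\le\delta\gamma$ give

$$F_\lambda(\boldsymbol\omega)\ge b\sigma+\rho(1-\delta)K\max\{0,\gamma-p-\sigma\}\ge\rho(1-\delta)^2\gamma K. \tag{17}$$

By (15), the bounds (16) and (17) differ by a factor greater than $\rho'$. A $\rho'$-approximation of $\mathrm{OPT}_\lambda$ would therefore distinguish the two cases. □
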